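# Decomposition of convex quadratic programs in Õ(√r) rounds using a lifted kernel function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex quadratic programs made of blocks that interact through $r$ linking variables and constraints. Under a rank assumption, and from a strictly feasible point whose complementarity products lie in $[n^{-O(1)},n^{O(1)}]$, we obtain a duality gap of at most $\varepsilon$ in $\mathcal O(\sqrt r\,\log^5 n\,\log\frac n\varepsilon)$ coordination rounds. In a round, each block solves one smooth convex subproblem and returns $\mathcal O(r^2)$ real numbers. The bound does not depend on the conditioning of the data. It depends on the number and sizes of the blocks only through the logarithm of the total dimension $n$. The main tool is a Gaussian lifting of the logarithmic kernel function, whose Hessian is determined by its gradient up to a logarithmic factor. We also prove that every method exchanging polynomially many bits needs $\Omega((r/\log r)^{1/3})$ rounds, already for linear programs with two blocks.

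**Subject Classification (2010):** *90C20, 90C51, 90C06, 68Q17.*

**Keywords:** *Interior-point methods, Convex quadratic programming, Kernel functions, Decomposition, Round complexity.*

## 1. Introduction

Consider the convex quadratic programming (CQP) problem and its dual,

$$(P)\begin{cases}\min\ c^Tx+\frac12x^TQx\\ Ax=b,\ x\ge0,\end{cases}\qquad (D)\begin{cases}\max\ b^Ty-\frac12x^TQx\\ A^Ty+z-Qx=c,\ z\ge 0,\end{cases}$$

where $A\in\mathbb R^{m\times n}$ and $Q$ is symmetric positive semidefinite. We make three assumptions.

$(H_1)$: The variables and the constraints are divided into groups $0,1,\dots,J$, with $Q_{jl}=0$ and $A_{jl}=0$ for distinct $j,l\ge1$. Group $0$ consists of $n_0$ *linking variables* and $m_0$ *linking constraints*, and $r=n_0+m_0\ge1$. The other groups are the *blocks*.

$(H_2)$: The non-linking columns of $A$ have rank $m$.

$(H_3)$: We know a strictly feasible point $(x,y,z)$ and numbers $\mu_0>0$ and $N\ge\max\{n,100\}$ such that $\mu_0/N\le x_iz_i\le N\mu_0$ for all $i$.

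When $n_0=0$, assumption $(H_2)$ is the usual full row rank condition. It always gives $r\le n$. Nothing else is assumed about the blocks.

Products and quotients of vectors are componentwise, and $e$ is the vector of ones. For each $\mu>0$, the system

$$Ax=b,\qquad A^Ty+z-Qx=c,\qquad xz=\mu e,\qquad x,z>0 \tag{1.1}$$

has a unique solution $(x_\mu,y_\mu,z_\mu)$, the $\mu$-center. Interior-point methods (IPMs) approximate it while $\mu$ decreases. Kernel functions (KFs) with a parameter of order $\log n$ give the large-update bound $\mathcal O(\sqrt n\log n\log\frac n\varepsilon)$ for linear programming [13]. Touil, Chikouche and Benterki [15] state this bound for CQP with a trigonometric KF.

Large problems often satisfy $(H_1)$ with $r\ll n$ [8], and are solved by decomposition in the manner of Dantzig and Wolfe [5] or Benders [3]. Block $j$ holds $Q_{jj},Q_{j0},A_{jj},A_{j0},A_{0j},c_j,b_j$, and a coordinator holds the remaining data. In one *round*, the coordinator broadcasts a message and every block answers. Up to logarithmic factors, the following round bounds are known for high accuracy.

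- Decomposition with the logarithmic barrier takes $\sqrt n$ rounds [10, 18].
- Cutting planes [16] take $r$ rounds when the linking is of one kind.
- Giving each block the universal barrier [12] of its projected epigraph leads to $\sqrt{Jr}$ rounds, because barrier parameters add.
- The method of Lee and Sidford [9] takes $\sqrt r$ rounds for linear programs whose blocks are single variables; see [6] for a distributed version. There, and in the semidefinite extension [14], local equality constraints count toward the rank.

To our knowledge, no bound sublinear in $r$ was known for many large blocks. We prove two results.

**Upper bound (Theorem 3.1).** Under $(H_1)$–$(H_3)$, a duality gap $\varepsilon\le\mu_0$ is reached in $\mathcal O(\sqrt r\log^5N\log\frac{N\mu_0}\varepsilon)$ rounds, with messages of $\mathcal O(r^2)$ real numbers.

**Lower bound (Theorem 4.1).** Every method that exchanges $r^{\mathcal O(1)}$ bits needs $\Omega((r/\log r)^{1/3})$ rounds on some linear programs of polynomial size.

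The upper bound replaces each variable by a Gaussian random variable. The resulting KF has a distortion $\kappa=\mathcal O(\log N)$, defined by (2.11) below. This distortion does not grow when blocks are added together or local variables are eliminated, and so it can take the place of the barrier parameter.

Several ingredients have precedents. Fitting an ellipsoid to the iterate underlies [9, 14]. Variables that depend affinely on a perturbation are the decision rules of [2]. Gaussian smoothing reduces rounds in [4], and recentering through a nonlinear equation is used in [7]. The lower bound adapts the nearly orthogonal vectors of Nemirovski's oracle construction [11] to pointer chasing [17]. Communication lower bounds for exact linear programming in low dimension appear in [1].

## 2. Search directions from a lifted kernel function

Throughout, $\langle\cdot,\cdot\rangle$ is the trace inner product, $\|\cdot\|$ is the Frobenius norm, and $\|X\|_{\mathcal D}^2=\langle X,\mathcal DX\rangle$. We set

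$$K=N^8,\qquad p=\log K,\qquad \kappa=10^4p .$$

Let $(x,y,z)$ be strictly feasible, and let $\mu$ be such that $w=xz/\mu$ has its entries in $[1/N,N]$. Define

$$\bar Q=\mu^{-1}\operatorname{diag}(x)\,Q\operatorname{diag}(x),\qquad \bar A=A\operatorname{diag}(x).$$

Write $x_\mu=x(e+s^*)$ and $y_\mu=y-\mu\lambda^*$. By (1.1), the pair $(s^*,\lambda^*)$ solves

$$\bar Qs+e-(e+s)^{-1}+\bar A^T\lambda=e-w,\qquad \bar As=0. \tag{2.1}$$

Let $f:\mathbb R\to\mathbb R$ satisfy $f(0)=f'(0)=0$ and

$$f''(t)=\begin{cases}K,&1+t\le N^{-4},\\ (1+t)^{-2},&N^{-4}\le1+t\le N^4,\\ K^{-1},&1+t\ge N^4.\end{cases}$$

On the middle interval, $f(t)=t-\log(1+t)$. Like the second derivative of the KF in [15], $f''$ is nonincreasing.

For $v=(t,u)\in\mathbb R\times\mathbb R^r$ and a standard Gaussian vector $g\in\mathbb R^r$, the *lifted KF* is

$$\varphi(v)=\mathbb E\,f\Big(t+\frac{u^Tg}{\sqrt p}\Big)+\chi(v),\qquad \chi(v)=\frac{K^2}2\Big(\|v\|^2-K^6\log\big(1+K^{-6}\|v\|^2\big)\Big). \tag{2.2}$$

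The term $\chi$ serves only to start the inner iterations. For $X\in\mathbb R^{n\times(1+r)}$ with rows $X_i$, put $\Phi(X)=\sum_i\varphi(X_i)$. Let $G=(e-w,0)\in\mathbb R^{n\times(1+r)}$. For $\Lambda\in\mathbb R^{m\times(1+r)}$, define

$$\mathcal F(X,\Lambda)=\big(\bar QX+\nabla\Phi(X)+\bar A^T\Lambda-G,\ -\bar AX\big). \tag{2.3}$$

The rows of $(X,\Lambda)$ and of $\mathcal F$ are indexed by variables and constraints, so each row is either linking or local. Collect the linking rows $X_0,\Lambda_0$ in

$$Z=(Y,B),\qquad Y\in\mathbb R^r,\quad B\in\mathbb R^{r\times r}.$$

In the rest of this paragraph, subscripts $0$ and $j$ refer to groups. Given $Z$, the local rows of $\mathcal F$ vanish exactly when each block solves

$$\begin{cases}\min\ \frac12\langle X_j,\bar Q_{jj}X_j\rangle+\langle\bar Q_{j0}X_0+\bar A_{0j}^T\Lambda_0-G_j,\,X_j\rangle+\Phi(X_j)\\ \bar A_{jj}X_j=-\bar A_{j0}X_0,\end{cases} \tag{2.4}$$

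with multiplier $\Lambda_j$. Here $\Phi(X_j)$ is the sum of $\varphi$ over the rows of $X_j$. By $(H_2)$ and Lemma 2.2 below, the solution and the multiplier are unique. Let $X(Z)$ be the resulting matrix, and let $\Gamma(Z)\in\mathbb R^{r\times(1+r)}$ be the linking rows of $\mathcal F$. Each block contributes one summand to $\Gamma(Z)$, so evaluating $\Gamma$ takes one round.

We also need the linear version of this construction. Let $\mathcal D$ be a symmetric positive definite operator on $\mathbb R^{n\times(1+r)}$ that acts on each row separately, and consider

$$(X,\Lambda)\mapsto\big((\bar Q+\mathcal D)X+\bar A^T\Lambda,\ -\bar AX\big). \tag{2.5}$$

Fix the linking rows $Z$ and make the local rows of (2.5) vanish. Denote the resulting $X$ by $U(\mathcal D)Z$, and the linking rows of (2.5) by $S(\mathcal D)Z$. Let $\Sigma(\mathcal D)$ be the symmetric part of $S(\mathcal D)$. If $\mathcal D$ is left multiplication by a diagonal matrix, then $S(\mathcal D)$ is left multiplication by an $r\times r$ matrix, which can be computed in one round.

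For an inner parameter $\nu>0$, define

$$M=(M_Y,M_B)=\nu^{-1}B^T\Gamma(Z),\qquad \Omega=\tfrac12(M_B-M_B^T),$$

$$R=(R_Y,R_B)=\big(M_Y,\ \tfrac12(M_B+M_B^T)-I\big). \tag{2.6}$$

Our proximity measure is $\|R\|$. From an approximation $\tilde M$ of $M$, we form $\tilde\Omega$ and $\tilde R$ in the same way. The search direction is $-BW$, where

$$W=(W_Y,W_B)=\big((I+\alpha\tilde\Omega)^{-1}\tilde R_Y,\ \tilde R_B\big). \tag{2.7}$$

The step size and the other parameters are

$$\alpha=\frac1{8\kappa^3},\quad \rho=\frac1{16\kappa},\quad \gamma=\frac{\alpha}{8\kappa},\quad \eta=\frac{\gamma\rho}8,\quad \theta=\frac{\gamma\rho}{4\sqrt r}. \tag{2.8}$$

An outer iteration ends with one Newton step from a point $\tilde x>0$:

$$Ax^+=b,\qquad A^Ty^++z^+-Qx^+=c,\qquad z^+=\mu\Big(\frac2{\tilde x}-\frac{x^+}{\tilde x^2}\Big). \tag{2.9}$$

**Decomposition algorithm for CQP**

**Input:** $(x,y,z)$, $\mu:=\mu_0$ and $N$ as in $(H_3)$, and an accuracy $\varepsilon$.

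1. Form $\bar Q,\bar A,w$. Set $\nu:=K^{10}$ and $Y:=0$. Choose $B$ with $B^T\Sigma(K^2I)B=\nu I$.
2. While $\nu>K^{-10}$:
   - broadcast $Z=(Y,B)$ and obtain $\tilde M$ with $\|\tilde M-M\|\le\eta$;
   - set $Z:=Z-\alpha BW$ and $\nu:=\nu/(1+\theta)$.
3. Broadcast $Z$. Compute the first column $\tilde s$ of $X(Z)$ to accuracy $1/K$, and set $\tilde x:=x(e+\tilde s)$.
4. Solve (2.9) and set $(x,y,z):=(x^+,y^+,z^+)$.
5. If $n\mu\le\varepsilon$, stop. Otherwise set $\mu:=\mu/N$ and go to step 1.

### 2.1 *Properties of the lifted kernel function*

**Lemma 2.1:** *Let $t\in\mathbb R$ and $\sigma\ge0$. Let $q$ be the probability density proportional to $f''(t+\sigma\xi)e^{-\xi^2/2}$. Then*

$$\mathbb E_q\,\xi^2\le9p,\qquad \operatorname{Var}_q\xi\ge\frac1{768p}.$$

**Proof:** Since $K^{-1}\le f''\le K$, the density $q$ is at most $e^{2p}$ times the standard Gaussian density. Jensen's inequality gives

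$$\exp(\mathbb E_q\xi^2/4)\le\mathbb E_q\exp(\xi^2/4)\le\sqrt2\,e^{2p},$$

which proves the first bound. The same comparison gives $q(\xi)\le1$ for $|\xi|\ge2\sqrt p$.

Now let $|\xi|\le2\sqrt p$ and $0\le h\le1/(2\sqrt p)$. As $f''$ is nonincreasing,

$$q(\xi-h)\ge q(\xi)e^{\xi h-h^2/2}\ge q(\xi)/4 .$$

Integration over $h$ gives $q(\xi)\le8\sqrt p$. A density bounded by $a$ has variance at least $1/(12a^2)$, and the second bound follows. ∎

**Lemma 2.2:** *The function $\varphi$ is twice continuously differentiable. There is a continuous function $d$ such that, for every $v=(t,u)$,*

$$\nabla_u\varphi(v)=d(v)\,u, \tag{2.10}$$

$$\kappa^{-1}d(v)I\preceq\nabla^2\varphi(v)\preceq\kappa\,d(v)I. \tag{2.11}$$

*The number $d(v)$ and the eigenvalues of $\nabla^2\varphi(v)$ lie in $[K^{-2},K^3]$. Moreover,*

$$\|\nabla\varphi(v)-K^2v\|\le K\|v\|+K^5. \tag{2.12}$$

**Proof:** Let $\varphi_0=\varphi-\chi$ and $a=\mathbb Ef''(t+u^Tg/\sqrt p)\in[K^{-1},K]$. Since $f''$ is bounded and continuous, we may differentiate twice under the expectation. Gaussian integration by parts gives $\nabla_u\varphi_0=(a/p)u$.

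Take a direction $(h,k)$. Split $k$ into a component $k_1$ along $u$ and an orthogonal part $k_\perp$, using any axis if $u=0$. With $q$ as in Lemma 2.1 for $\sigma=\|u\|/\sqrt p$, the Hessian form of $\varphi_0$ is

$$a\Big[\mathbb E_q\Big(h+\frac{k_1\xi}{\sqrt p}\Big)^2+\frac{\|k_\perp\|^2}p\Big].$$

By Lemma 2.1, the $2\times2$ form in $(h,k_1)$ inside the bracket has trace at most $10$ and determinant at least $1/(768p^2)$. Its eigenvalues therefore lie in $[1/(7680p^2),10]$. Hence $\varphi_0$ satisfies (2.10) and (2.11) with $d_0=a/p$.

Next, $\nabla\chi(v)=d_1v$ with

$$d_1=\frac{K^2\|v\|^2}{K^6+\|v\|^2},$$

and the eigenvalues of $\nabla^2\chi$ lie in $[d_1,3d_1]$. Thus $d=d_0+d_1$ satisfies (2.10) and (2.11).

We also have $\nabla^2\varphi_0\preceq KI$ and $7680p^2\le K$, which give the stated range. Finally, (2.12) follows from $\nabla\varphi_0(0)=0$, $\nabla^2\varphi_0\preceq KI$ and $\|\nabla\chi(v)-K^2v\|\le K^5$. ∎

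**Corollary 2.1:** *The map $\Gamma$ is continuously differentiable, with derivative $S(\nabla^2\Phi(X(Z)))$. Its last $r$ columns equal $S(D)B$, where $D=\operatorname{diag}(d(X_i))$ is evaluated at $X=X(Z)$.*

**Proof:** The first claim follows from the implicit function theorem. By (2.10), the last $r$ columns of (2.3) are those of (2.5) with $\mathcal D=D$. ∎

Together with (2.11), this is the central point of the method: a value of $\Gamma$ determines its derivative up to the distortion $\kappa$.

**Lemma 2.3:** *Let $s^\circ$ minimize $\frac12s^T\bar Qs-(e-w)^Ts+\sum_i\varphi(s_i,0)$ subject to $\bar As=0$. Then*

$$\frac1{2N^2}\le1+s_i^*\le2N^3\quad\text{for all }i,\qquad \|s^\circ-s^*\|\le\frac1K.$$

**Proof:** Multiply the first equation of (2.1) by $s^*$ and use $\bar Q\succeq0$. This gives

$$\sum_i\Big(w_i(1+s_i^*)+\frac1{1+s_i^*}\Big)\le n+\sum_iw_i\le2N^2,$$

and hence the first claim.

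It follows that $f'(s_i^*)=1-(1+s_i^*)^{-1}$. So $s^*$ minimizes the stated objective with $\chi$ omitted. Since $|s_i^*|\le K^{1/2}$, the omitted terms have a gradient of norm at most $\sqrt n\,K^{-5/2}\le K^{-2}$ at $s^*$. The objective is $K^{-1}$-strongly convex, which gives the second claim. ∎

## 3. Complexity analysis of the algorithm

The first lemma shows that eliminating the local variables does not increase the distortion.

**Lemma 3.1:** *The following statements hold.*

(i) *$\Sigma(\mathcal D)$ is positive definite, and $\|U(\mathcal D)Z\|_{\mathcal D}\le\|Z\|_{\Sigma(\mathcal D)}$.*

(ii) *Suppose that $k^{-1}\mathcal D_1\preceq\mathcal D_2\preceq k\mathcal D_1$, and write $S_i=S(\mathcal D_i)$, $\Sigma_i=\Sigma(\mathcal D_i)$. Then $k^{-1}\Sigma_1\preceq\Sigma_2\preceq k\Sigma_1$, and*

$$|\langle Z',(S_2-S_1)Z\rangle|\le(k-1)\|Z'\|_{\Sigma_1}\|Z\|_{\Sigma_1}.$$

(iii) *Let $\mathcal D=\beta I$, and subtract a matrix $\Xi$ from the first component of (2.5). For fixed $Z$, the solution $X$ then changes by $E$ and the linking rows change by $\zeta$, where*

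$$\|E\|\le\|\Xi\|/\beta,\qquad \|\zeta\|_{\Sigma(\beta I)^{-1}}\le\|\Xi\|/\sqrt\beta .$$

**Proof:** For (i), let $(U,\Lambda)$ be the extension of $Z$ that makes the local rows of (2.5) vanish. Pairing (2.5) with $(U,\Lambda)$ gives

$$\langle Z,S(\mathcal D)Z\rangle=\langle U,(\bar Q+\mathcal D)U\rangle .$$

If this is zero, then $U=0$ and the local rows of $\bar A^T\Lambda$ vanish. By $(H_2)$, $\Lambda=0$, and so $Z=0$.

For (ii), let $T=\operatorname{diag}(I_{n_0},-I_{m_0})$. Changing the sign of the second component of (2.5) gives a symmetric operator $\mathcal K(\mathcal D)$. Its Schur complement on the linking rows is $TS(\mathcal D)$. In particular, $TS(\mathcal D)$ is symmetric, so $T\Sigma(\mathcal D)T=\Sigma(\mathcal D)$.

Pair the $\mathcal D_1$-extension of $TZ'$ with the $\mathcal D_2$-extension of $Z$, once through $\mathcal K(\mathcal D_2)$ and once through $\mathcal K(\mathcal D_1)$. Subtraction gives

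$$\langle Z',(S_2-S_1)Z\rangle=\big\langle U(\mathcal D_1)TZ',\,(\mathcal D_2-\mathcal D_1)U(\mathcal D_2)Z\big\rangle .$$

The singular values of $\mathcal D_1^{-1/2}(\mathcal D_2-\mathcal D_1)\mathcal D_2^{-1/2}$ have the form $|\sigma-\sigma^{-1}|$ with $\sigma^2\in[k^{-1},k]$. By (i),

$$|\langle Z',(S_2-S_1)Z\rangle|\le\big(\sqrt k-1/\sqrt k\big)\|Z'\|_{\Sigma_1}\|Z\|_{\Sigma_2}.$$

Taking $Z'=Z$ shows that $\|Z\|_{\Sigma_2}/\|Z\|_{\Sigma_1}$ lies in $[1/\sqrt k,\sqrt k]$. Both claims follow.

For (iii), we may take $Z=0$ by linearity. The solution $(E,\Lambda)$ has zero linking rows and zero local residual. Therefore $\langle E,(\bar Q+\beta I)E\rangle=\langle E,\Xi\rangle$, which bounds $E$.

Now pair $\mathcal K(\beta I)(E,\Lambda)-(\Xi,0)$ with the extension of an arbitrary $Z'$. By the symmetry of $\mathcal K$,

$$\langle Z',T\zeta\rangle=-\langle U(\beta I)Z',\Xi\rangle .$$

The bound on $\zeta$ follows from (i) and $T\Sigma T=\Sigma$. ∎

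Let $\Pi$ be the orthogonal projection of $\mathbb R^{r\times(1+r)}$ that symmetrizes the last $r$ columns. Then $R=\Pi M-(0,I)$.

**Lemma 3.2:** *After step 1, $\|R\|\le\rho$.*

**Proof:** Let $X=X(Z)$ and $\Xi=G-\nabla\Phi(X)+K^2X$. At this point, (2.3) is the system of Lemma 3.1(iii) with $\beta=K^2$. Since $\|Z\|_{\Sigma(K^2I)}^2=\nu r$, Lemma 3.1 gives

$$\|X\|\le\sqrt{\nu r}/K+\|\Xi\|/K^2.$$

By (2.12), $\|\Xi\|\le K\|X\|+2\sqrt n\,K^5$. As $\nu=K^{10}$ and $r\le n$, these two inequalities imply $\|\Xi\|\le6\sqrt{n\nu}$.

We have $\Gamma(Z)=S(K^2I)(0,B)+\zeta$, so $R=\nu^{-1}\Pi(B^T\zeta)$. Therefore

$$\|R\|\le\nu^{-1/2}\|\zeta\|_{\Sigma(K^2I)^{-1}}\le6\sqrt n/K\le\rho .\qquad∎$$

**Lemma 3.3:** *If $\|R\|\le\rho$ before an iteration of step 2, then $\|R\|\le\rho$ after it.*

**Proof:** Since $\tilde\Omega$ is skew-symmetric, $\|W\|\le\|\tilde R\|\le\rho+\eta$.

Keep $\nu$ fixed for now. For $\tau\in[0,1]$, let $Z_\tau=Z-\tau\alpha BW$, and let $D_\tau$ and $\mathcal D_\tau$ be the values of $D$ and $\nabla^2\Phi$ at $X(Z_\tau)$. Put

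$$C_\tau=\nu^{-1}B^TS(D_\tau)B,\qquad \mathcal C_\tau V=\nu^{-1}B^TS(\mathcal D_\tau)(BV).$$

By Corollary 2.1, $C_0=M_B=I+R_B+\Omega$.

*Stability along the step.* We claim that $\|C_\tau-C_0\|_{\rm op}\le\frac14$ on $[0,1]$. Suppose that this holds on $[0,\tau]$. For $t\le\tau$, the symmetric part of $C_t$ then lies between $\frac12I$ and $\frac32I$. By (2.11) and Lemma 3.1(ii),

$$\|\mathcal C_t-C_0\|_{\rm op}\le\tfrac32(\kappa-1)+\tfrac14,\qquad \langle V,\mathcal C_tV\rangle\ge\frac{\|V\|^2}{2\kappa}. \tag{3.1}$$

By Corollary 2.1, the derivative of $\nu^{-1}B^T\Gamma(Z_t)$ is $-\alpha\mathcal C_tW$, and its last $r$ columns equal $C_t(I-t\alpha W_B)$. Integrating, and writing $[\cdot]_B$ for the last $r$ columns, we get

$$(C_\tau-C_0)(I-\tau\alpha W_B)=-\alpha\int_0^\tau\big[(\mathcal C_t-C_0)W\big]_B\,dt .$$

Thus $\|C_\tau-C_0\|\le3\alpha\kappa\|W\|<\frac14$. The claim follows by continuity, and (3.1) holds on all of $[0,1]$.

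*Decrease of the proximity measure.* Let $\mathcal E=\int_0^1\mathcal C_t\,dt-\Omega$. By (3.1),

$$\|\mathcal E\|_{\rm op}\le\tfrac32\kappa,\qquad \langle V,\mathcal EV\rangle\ge\frac{\|V\|^2}{2\kappa}.$$

Since $4\alpha^2\kappa^2=\alpha/(2\kappa)$, each of the matrices

$$W-\alpha\mathcal EW\qquad\text{and}\qquad W-\alpha\mathcal EW-\alpha(0,W_B)$$

has norm at most

$$(1-\alpha/\kappa+4\alpha^2\kappa^2)^{1/2}\|W\|\le(1-2\gamma)\|W\|.$$

By (2.7), $(R_Y-\alpha\Omega W_Y,\,R_B)=W+\Delta$ with $\|\Delta\|\le2\eta$. Put $P=W-\alpha\mathcal EW+\Delta$, so that $\|P\|\le\rho+3\eta$.

The new matrix $B$ is $B(I-\alpha W_B)$, and $W_B$ is symmetric. Hence the new value of $M$ is

$$\begin{aligned}M^+&=(I-\alpha W_B)(M-\alpha\Omega W-\alpha\mathcal EW)\\ &=(I-\alpha W_B)P+(0,\,I-\alpha W_B)+\big(0,\,(I-\alpha W_B)\Omega(I-\alpha W_B)\big).\end{aligned}$$

The projection $\Pi$ annihilates the last term. Therefore

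$$R^+=\Pi\big(P-\alpha(0,W_B)-\alpha W_BP\big).$$

Using $2\alpha\rho=\gamma$ and $\eta=\gamma\rho/8$, we obtain

$$\|R^+\|\le(1-2\gamma)(\rho+\eta)+2\eta+\alpha(\rho+\eta)(\rho+3\eta)\le(1-\gamma/2)\rho .$$

*Update of $\nu$.* Dividing $\nu$ by $1+\theta$ replaces $R^+$ by $(1+\theta)R^++\theta(0,I)$. The norm of this matrix is at most $(1-\gamma/2)\rho+\theta(\rho+\sqrt r)\le\rho$. ∎

**Lemma 3.4:** *If $\|R\|\le\rho$, then $\|X(Z)-(s^\circ,0)\|\le K^4\sqrt\nu$.*

**Proof:** Extend $s^\circ$ and its multiplier by zero columns. This gives a zero $(X^\circ,\Lambda^\circ)$ of $\mathcal F$, with linking rows $Z^\circ=(Y^\circ,0)$. Let $\bar{\mathcal D}$ be the average of $\nabla^2\Phi$ on the segment from $X^\circ$ to $X(Z)$. Then

$$X(Z)-X^\circ=U(\bar{\mathcal D})(Z-Z^\circ),\qquad \Gamma(Z)=S(\bar{\mathcal D})(Z-Z^\circ).$$

Put $a=\|Z-Z^\circ\|_{\Sigma(\bar{\mathcal D})}$, and let $\Gamma_Y$ be the first column of $\Gamma(Z)$. We have

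$$a^2=\langle Y-Y^\circ,\Gamma_Y\rangle+\nu\operatorname{tr}M_B .$$

Since $B^T\Sigma(D)B=\nu(I+R_B)\succeq\frac\nu2I$, it follows that $\|\Gamma_Y\|_{\Sigma(D)^{-1}}^2\le2\nu\rho^2\le\nu$. Lemmas 2.2 and 3.1(ii) give $\|Y-Y^\circ\|_{\Sigma(D)}\le K^{5/2}a$. Hence

$$a^2\le K^{5/2}\sqrt\nu\,a+2\nu r,$$

and so $a\le K^3\sqrt\nu$. By Lemma 3.1(i), $\|X(Z)-X^\circ\|\le Ka$. ∎

For local computations we use exact real arithmetic, including square roots. An evaluation of $\nabla\varphi$, which involves two one-dimensional Gaussian integrals, is counted as a basic operation.

**Lemma 3.5:** *The accuracies required in steps 2 and 3 can be reached with $N^{\mathcal O(1)}$ operations per block and no additional rounds.*

**Proof:** Let $X=X(Z)$. Start from the matrix $X^{(0)}$ that has the prescribed linking rows and zero local rows. Obtain $X^{(k+1)}$ by solving the local rows of (2.3) with $\nabla\Phi$ replaced by the affine map

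$$X'\mapsto K^3X'+\nabla\Phi(X^{(k)})-K^3X^{(k)}.$$

This is a separate linear system for each block.

We apply Lemma 3.1(iii) with $\beta=K^3$. By Lemma 2.2, the difference between the right-hand sides formed at $X^{(k)}$ and at $X$ has norm at most $(K^3-K^{-2})\|X^{(k)}-X\|$. The error therefore contracts by the factor $1-K^{-5}$. By Lemmas 2.3 and 3.4, it is initially at most $2K^9$.

The linking rows of the same linear system approximate $\Gamma(Z)$, with an error $\zeta$ satisfying

$$\|\zeta\|_{\Sigma(K^3I)^{-1}}\le K^{3/2}\|X^{(k)}-X\|.$$

We have $B^T\Sigma(K^3I)B\preceq2K^5\nu I$ and $\nu\ge K^{-10}/2$. The error in $M$ is thus at most $2K^9\|X^{(k)}-X\|$. Hence $\mathcal O(K^5\log K)$ local iterations suffice. ∎

**Lemma 3.6:** *Step 4 produces a strictly feasible point with $\frac89\mu\le x_i^+z_i^+\le\mu$ for all $i$.*

**Proof:** In step 3 we have $\nu\le K^{-10}$, so Lemmas 2.3 and 3.4 give $\|\tilde s-s^*\|\le3/K$. Write $x_\mu=\tilde x(e+\delta^*)$. The lower bound on $1+s_i^*$ gives $\tilde x>0$ and $\|\delta^*\|\le\frac14$.

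Write $x^+=\tilde x(e+\delta)$, so that $z^+=\mu(e-\delta)/\tilde x$. Both the new point and the $\mu$-center satisfy the linear equations of (1.1). Hence $(x^+-x_\mu)^T(z^+-z_\mu)\ge0$, which reads

$$\Big\langle\delta-\delta^*,\ \delta-\delta^*+\frac{(\delta^*)^2}{e+\delta^*}\Big\rangle\le0 .$$

It follows that $\|\delta-\delta^*\|\le\frac1{12}$, and so $\|\delta\|\le\frac13$. Therefore $x^+,z^+>0$, and $x^+z^+=\mu(e-\delta^2)$ has the required bounds. ∎

**Theorem 3.1:** *Assume $(H_1)$–$(H_3)$, and let $0<\varepsilon\le\mu_0$. The algorithm returns a strictly feasible point with $x^Tz\le\varepsilon$ after*

$$\mathcal O\Big(\sqrt r\,\log^5N\,\log\frac{N\mu_0}\varepsilon\Big)$$

*rounds, where the constant is absolute. Each message contains $\mathcal O(r^2)$ real numbers, and the coordinator uses only the sum of the answers. Each round takes $N^{\mathcal O(1)}$ operations in the model above.*

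**Proof:** The entries of $w$ lie in $[1/N,N]$ in the first outer iteration by $(H_3)$. By Lemma 3.6, they also do so after each update $\mu:=\mu/N$. All the lemmas therefore apply in every outer iteration. On termination, $x^Tz\le n\mu\le\varepsilon$.

Step 2 takes $\mathcal O(\theta^{-1}\log K)=\mathcal O(\sqrt r\log^6N)$ rounds. The other steps take $\mathcal O(1)$ rounds. In particular, eliminating the local unknowns reduces (2.9) to an $r\times r$ system, which is nonsingular by Lemma 3.1(i).

There are at most $2+\log(n\mu_0/\varepsilon)/\log N$ outer iterations. Multiplying the two counts gives the bound. The claim about operations follows from Lemma 3.5. ∎

## 4. A lower bound on the number of rounds

We now allow arbitrary messages, randomization and unlimited local computation. We use the following consequence of Yehudayoff's theorem [17].

**Pointer chasing.** *Two players hold independent uniformly random maps $\pi_1,\pi_2:\{1,\dots,\ell\}\to\{1,\dots,\ell\}$. Put $a_0=1$, and let $a_t=\pi_1(a_{t-1})$ for odd $t$ and $a_t=\pi_2(a_{t-1})$ for even $t$. For large $k$, a protocol with at most $k/2$ messages that finds the parity of $a_k$ with error probability at most $1/3$ exchanges at least $\Omega(\ell/k)-\mathcal O(k\log\ell)$ bits.*

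**Theorem 4.1:** *Fix $C\ge1$. For all large $r$, there is a family of linear programs satisfying $(H_1)$–$(H_3)$ with the following properties.*

(i) *There are two blocks, $r$ linking constraints and $n=\mathcal O(r^{C+2})$ variables, and $(x,y,z)=(e,0,e)$ is the $1$-center.*

(ii) *Suppose that a method exchanges at most $r^C$ bits and, on every member of the family, finds the optimal value within additive error $1$ with probability at least $3/4$. Then it needs $\Omega((r/\log r)^{1/3})$ rounds, where the constant depends only on $C$.*

**Proof:** Let $\ell=\lceil r^{C+1}\rceil$ and $k=\lfloor c_0(r/\log r)^{1/3}\rfloor$, where $c_0>0$ is small in terms of $C$.

Form a graph with nodes $(t,a)$, for $0\le t\le k$ and $1\le a\le\ell$. Each node $(t-1,a)$ with $t\le k$ has one outgoing arc. It leads to $(t,\pi_1(a))$ if $t$ is odd, and to $(t,\pi_2(a))$ if $t$ is even. The path from $v_0=(0,1)$ visits the nodes $v_t=(t,a_t)$.

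Using shared randomness, assign to the nodes independent uniform vectors $h_v\in\{\pm r^{-1/2}\}^r$. Put $b=h_{v_0}$, $c=e$, $Q=0$ and $L=8k^2\ell$. The columns of $A$ are as follows.

1. For each arc $u\to v$, there is a column $h_u-h_v$. It belongs to the block that knows the arc.
2. For each odd $a$, block 1 has the column $h_{(k,a)}$.
3. Each block has $L$ copies of $-1/L$ times the sum of its columns of types 1 and 2.
4. Block 1 has $L$ copies of $b/L$, and the columns $\pm e_i/L$ for the unit vectors $e_1,\dots,e_r$.

Then $A$ has rank $r$ and $Ae=b$. This proves (i).

*If $a_k$ is odd,* the $k$ columns along the path and the column $h_{v_k}$ sum to $b$. The optimal value is at most $k+1$.

*If $a_k$ is even,* put $y=3k\sum_{t=0}^kh_{v_t}$. For a node $v$, let $\epsilon_v=h_v^Ty-3k$ if $v$ is on the path, and $\epsilon_v=h_v^Ty$ otherwise. Given $h_v$, the number $\epsilon_v$ is $3k/r$ times a sum of at most $(k+1)r$ independent signs. By Hoeffding's inequality,

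$$\Pr\big(|\epsilon_v|>\tfrac12\big)\le2\exp\Big(-\frac r{72k^2(k+1)}\Big).$$

For small $c_0$, a union bound gives $|\epsilon_v|\le\frac12$ for all nodes with probability at least $19/20$.

On this event, $A^Ty\le e$. For columns of type 1, this holds because no arc leaves the path. For type 2, it holds because the nodes concerned are off the path. There are at most $(k+1)\ell$ columns of these two types, and each has inner product at most $3k+1$ with $y$ in absolute value. This settles type 3. For type 4, use $b^Ty\le3k+1$ and $|y_i|\le3k(k+1)$. By weak duality, the optimal value is at least $b^Ty\ge3k-\frac12$.

Comparing the computed value with $2k$ thus gives the parity of $a_k$, with error probability at most $\frac14+\frac1{20}<\frac13$. By averaging, we may fix all the random choices except $\pi_1$ and $\pi_2$.

Let the first player simulate the coordinator and block 1. A method with $j$ rounds then gives a protocol with at most $2j+1$ messages and $r^C+1$ bits. Since $\ell/k\ge r^{C+2/3}$ for large $r$, the pointer chasing bound forces $2j+1>k/2$. ∎

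### 4.1 *Comments*

- Theorem 3.1 covers Dantzig–Wolfe structure ($n_0=0$), Benders structure ($m_0=0$) and their combination, subject to $(H_2)$ and $(H_3)$. Inequalities on the linking variables are compatible with $(H_2)$, because their slack variables are local. Equations involving only linking variables are not.
- The two bounds do not match. We leave open where the correct exponent of $r$ lies between $1/3$ and $1/2$. The upper bound counts real numbers, whereas the lower bound counts bits.
- Theorem 3.1 improves the number of rounds, not the total arithmetic cost. Subproblem (2.4) has $r+1$ times as many variables as its block. The constants have not been optimized, and we make no claim about practical performance.
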